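\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Guaranteed Transient Behavior and Input-to-State Stability for Analytic Strict-Feedback Systems with Time-Varying Parameters of Known Local Oscillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study state feedback for strict-feedback systems with known smooth regressors vanishing at the origin, bounded measurable parameters, and a control gain of constant unknown sign that is bounded away from zero. The only numerical information on the uncertainty is a bound on how much the parameters change in unit time. A switched adaptive controller keeps the output in a prescribed, initially infinite funnel of positive minimum width, and keeps the state and input bounded, for every initial state and every bounded disturbance, matched or not. Without disturbances, the state and input decay at any assigned exponential rate. If the regressors are analytic at the origin, or more generally of finite type, the closed loop is also input-to-state stable, with no residual term and with a local gain $O(s^{1-\varepsilon})$ for any assigned $\varepsilon\in(0,1)$. For deterministic controllers, counterexamples of order two or more show that the bound on parameter change cannot be omitted, that $\varepsilon=0$ is unattainable, and that the estimate fails for some smooth regressors.
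\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the disturbed strict-feedback plant
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dot x_i&=\phi_i^\top(\underline x_i)\theta(t)+x_{i+1}+d_i(t),\quad i<n,\\
\dot x_n&=\phi_n^\top(\underline x_n)\theta(t)+b(t)u+d_n(t),\\
y&=x_1,
\end{aligned}\right.
\end{equation}
where $\underline x_i=[x_1,\dots,x_i]^\top$, the state $x=\underline x_n$ is measured exactly, and $x(0)=x_0$. Each $\phi_i:\mathbb R^i\to\mathbb R^q$ is known, smooth and zero at the origin. The disturbance $d$ is measurable and bounded, with unknown bound. Its mismatched part is $d^\circ=[d_1,\dots,d_{n-1}]^\top$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^q$ and $|\cdot|$ for the maximum norm of other vectors and the induced matrix norm.

\begin{assumption}[Known local oscillation]\label{A1}
The function $\theta$ is measurable and bounded, with unknown bound. A number $\delta\ge0$ is known such that $\|\theta(t)-\theta(s)\|\le\delta$ whenever $|t-s|\le1$.
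\end{assumption}

\begin{assumption}[Unknown control direction]\label{A2}
The function $b$ is measurable, locally bounded and of constant sign, and $|b(t)|\ge\ell_b>0$. Neither the sign nor $\ell_b$ is known.
\end{assumption}

Chen and Astolfi \cite{CA} regulated (\ref{sys}) when $d=0$, the sign of $b$ is known, and $\theta$ stays in a set of known radius. In that setting, Ye and Song \cite[Theorem 2]{YS} also confined the output to a funnel chosen independently of $x_0$. A known radius implies Assumption \ref{A1}, which further admits drifts such as $\Theta\sin(t/\Theta)$ of arbitrary unknown amplitude $\Theta$. For $d=0$, exponential convergence with unknown control direction was later obtained in \cite{YWZS}, and prescribed-time convergence in \cite{PT}. Regulation with prescribed performance under broader uncertainty is achieved in \cite{LL,Gol}.

Persistent disturbances of unknown size raise a different question. To our knowledge, the strongest available answers are due to Karafyllis, Krstic and Aslanidis. They treated a scalar plant by delayed feedback \cite{KKA}, and matched and strict-feedback plants by deadzone adaptation \cite{KK,DADS,DADS26}. The deadzone controllers need no bounds on parameters or disturbances, and \cite{DADS26} allows time-varying parameters and input coefficients. They drive the output into an assigned neighborhood of zero, but do not guarantee convergence to zero for every parameter, even when $d=0$. We know of no earlier controller for (\ref{sys}) that gives input-to-state stability (ISS) \cite{Son}, with no residual term, without a known bound on $\theta$.

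Theorem \ref{main} gives, for all smooth regressors, the funnel constraint and bounded state and input under every bounded disturbance, together with exponential regulation when $d=0$. For regressors of finite type (Definition \ref{ft}), it also gives ISS with an assigned decay rate and a nearly linear local gain. Theorem \ref{neg} shows that these statements cannot be extended in three natural ways. In particular, for $n\ge2$ and without a bound such as $\delta$, exact regulation is incompatible with a uniform input bound under small mismatched disturbances.

The design has three ingredients: $i)$ a tracking test whose amplitude shrinks after each success and grows after each failure; $ii)$ a polynomial inequality by which success at one amplitude implies success at the next; and $iii)$ a calibration inside the funnel, whose counter stays bounded under every bounded disturbance. No persistent excitation is assumed, but the controller injects a test signal of its own.

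Several tools are borrowed. We use barrier feedback from funnel and prescribed performance control \cite{IRS,BR}, an oscillating gain for the unknown sign \cite{Nus,LL}, and an integral sliding variable \cite{US}. Freezing $\theta$ at a constant is the congelation idea of \cite{CA}, applied here locally in time. Zooming in and out to obtain ISS comes from quantized control \cite{LN}, self-excitation from \cite{KS}, and raising an index after a failed test from switching control \cite{FB}.

\section{Preliminaries}
\subsection{Useful Functions \& Three Lemmas}
\begin{definition}\label{fun}
A funnel boundary is a function $\Psi:[0,\infty)\to(0,\infty]$ with $\Psi(0)=\lim_{t\downarrow0}\Psi(t)=\infty$ and $\Psi_*:=\inf\Psi>0$.
\end{definition}

\begin{remark}
This includes the boundaries $\psi^{-1}(\beta(t))$ of \cite{YS} with $\inf\beta>0$. The proof in \cite{YS} needs that condition too, since it bounds a derivative whose value at $x_1=0$ is $\psi'(0)/\beta(t)$.
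\end{remark}

Put $a=\min\{1,\Psi_*\}/3$, $Q=[-a,a]^n$, and
\[
T_\Psi(s)=\tfrac12\sup\{T\le1:\Psi>s\text{ on }[0,T]\}>0 .
\]
For $|z|<1$ define the odd functions
\[
B(z)=\frac z{1-z^2},\qquad H(z)=B(z)\cos B(z).
\]

\begin{lemma}\label{bar}
Let $z:[t_0,t_1)\to(-1,1)$ be locally absolutely continuous with $z(t_0)=0$. Let $\gamma>0$ and $|g(t)|\le\bar g$. If $\dot z=\gamma(g-B(z))$, then $|B(z)|\le\bar g$. If $\dot z=\gamma(g+bH(z))$, then $|B(z)|\le\bar g/\ell_b+2\pi$.
\end{lemma}
\begin{IEEEproof}
In the first case $|z|$ decreases wherever $|B(z)|>\bar g$. In the second, choose an integer $l$ with $\bar g/\ell_b<l\pi\le\bar g/\ell_b+2\pi$ and $(-1)^lb<0$. Near the two points where $|B(z)|=l\pi$, we have $z\dot z<0$ almost everywhere. These points are therefore never reached.
\end{IEEEproof}

\begin{lemma}\label{norming}
Let $\mathcal V$ be a finite-dimensional space of continuous functions on a closed cube $Q'$. There are a finite nonempty set $\mathcal P$ and $h>0$ such that the cubes $\{|x-p|\le h\}$, $p\in\mathcal P$, lie in $Q'$, and each $f\in\mathcal V$ satisfies $|f|\ge\frac12\max_{Q'}|f|$ throughout one of them. The same holds for any smaller $h$.
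\end{lemma}
\begin{IEEEproof}
If $f$ has supremum norm one, then $|f|>3/4$ on some small cube in $Q'$. That cube serves every function within distance $1/4$ of $f$. By compactness, finitely many cubes serve the whole unit sphere of $\mathcal V$. Take their centers and their least radius.
\end{IEEEproof}

\begin{definition}\label{ft}
The regressors are of \emph{finite type} if, for every $i<n$ and $v\in\mathbb R^q$, the function $\phi_i^\top v$ either has a nonzero Taylor coefficient at the origin or vanishes near the origin.
\end{definition}

Regressors analytic at the origin are of finite type. The definition restricts neither $\phi_n$ nor growth at infinity. For a polynomial $P$, let $[P]$ be the largest modulus of its coefficients.

\begin{lemma}\label{taylor}
For regressors of finite type there are $m\ge1$, $a_1\in(0,a]$ and $C_1>0$ such that every $f=\phi_i^\top v$ with $i<n$ satisfies
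\[
|f(x)-\mathcal Tf(x)|\le C_1[\mathcal Tf]\,|x|^{m+1},\qquad |x|\le a_1,
\]
where $\mathcal Tf$ is its Taylor polynomial of degree $m$ at the origin.
\end{lemma}
\begin{IEEEproof}
For each $i$, the subspaces $\{v:\mathcal T(\phi_i^\top v)=0\}$ decrease with $m$, so they equal a fixed subspace $Z$ for all large $m$. Fix an $m$ that works for all $i$. Applying Definition \ref{ft} to a basis of $Z$, we find a cube $|x|\le a_1$ on which $\phi_i^\top v=0$ for all $v\in Z$. We may thus assume $v\perp Z$. On $Z^\perp$ the quantity $[\mathcal T(\phi_i^\top v)]$ is a norm, hence equivalent to $\|v\|$. Taylor's theorem finishes the proof.
\end{IEEEproof}

\subsection{Control Objective}
The design data are the regressors, $\delta$, $\Psi$, a rate $\lambda>0$, and $\varepsilon\in(0,1)$. For the analysis only, let
\[
M\ge\max\{1,\ \sup\|\theta\|,\ 1/\ell_b,\ \sup|d|\}.
\]
The letter $C$ denotes constants depending only on $M$ and the design data. The letter $\Gamma$ denotes constants that may also depend on an upper bound for $|x_0|$. Both may change from line to line. We seek the following for all $x_0$ and $t\ge0$.

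\textbf{(O1)} For every bounded $d$, we have $|y(t)|<\Psi(t)$ and $|x(t)|+|u(t)|\le\Gamma$.

\textbf{(O2)} If $d=0$, then $|x(t)|+|u(t)|\le\Gamma e^{-\lambda t}|x_0|$.

\textbf{(O3)} For every bounded $d$,
\begin{equation}\label{iss}
\begin{aligned}
|x(t)|+|u(t)|\le{}&\Gamma e^{-\lambda t}|x_0|^{1-\varepsilon}\\
&+C\sup_{0\le s\le t}e^{-\lambda(t-s)}|d(s)|^{1-\varepsilon}.
\end{aligned}
\end{equation}

\begin{remark}
Although $\Gamma$ depends on $\sup|d|$ through $M$, (\ref{iss}) implies the usual ISS estimate for the plant state. If $\sup|d|\le|x_0|$, its first term is bounded by a class-$\mathcal{KL}$ function of $(|x_0|,t)$. Otherwise that term is bounded by a class-$\mathcal K$ function of $\sup|d|$.
\end{remark}

\section{Motivating Examples}
Two plants show what can be expected. The first is
\begin{equation}\label{ex1}
\begin{gathered}
\dot x_1=\theta(t)x_1+x_2+d_1,\\
\dot x_i=x_{i+1}\ \ (1<i<n),\qquad \dot x_n=u,
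\end{gathered}
\end{equation}
with $n\ge2$. The second is
\begin{equation}\label{ex2}
\dot x_1=\theta_1(t)x_1+\theta_2\varphi(x_1)+x_2+d_1,\qquad\dot x_2=u,
\end{equation}
with $|\theta_1(t)|\le1$ and $\theta_2$ constant.

In this section a controller is any deterministic causal map from state histories to inputs that gives a unique solution on every $[0,T]$ for the plants considered. Such a map cannot distinguish a parametric term from a disturbance that takes the same values.

\begin{theorem}\label{neg}
(a) There is $c_n>0$ with the following property. Let $\Theta,\bar d>0$ and $|x_1(0)|\ge\bar d/\Theta$. Suppose a controller for (\ref{ex1}) achieves $y\to0$ for $d_1=0$ and every piecewise constant $\theta$ with values in $\{0,\Theta\}$. Then, for $\theta\equiv0$, some disturbance with $|d_1|\le\bar d$ produces
\[
\sup|u|\ge c_n\bar d\,\Theta^{n-1}.
\]

(b) Let $\gamma,\bar d>0$. Suppose a controller for (\ref{ex1}) gives $\sup|u|\le\gamma(|x_0|+\sup|d_1|)$ whenever $\theta\equiv0$ and $|x_0|,\sup|d_1|\le\bar d$. Then, for $d_1=0$ and every sufficiently large constant $\theta$, the origin is not Lyapunov stable.

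(c) There is a smooth $\varphi$ with $\varphi(0)=0$ for which no controller for (\ref{ex2}) has both of the following properties. First, $y\to0$ whenever $d_1=0$. Second, for some $\gamma,\alpha>0$,
\[
\sup(|x|+|u|)\le\gamma(|x_0|+\sup|d_1|)^\alpha
\]
for $\theta_2=0$ and all small $x_0,d_1$, uniformly in $\theta_1$.
\end{theorem}

\begin{IEEEproof}
(a) Put $\sigma=\Theta t$, $X=\Theta x_1/\bar d$ and $Y=x_2/\bar d$. With derivatives taken in $\sigma$,
\[
X'=Y+\frac\theta\Theta X,\qquad |Y^{(n-1)}|\le\nu:=\frac{\sup|u|}{\bar d\,\Theta^{n-1}}.
\]
At each integer $\sigma=l$ with $\frac12\le|X(l)|<1$, set $\theta=\Theta$ until $|X|=1$ or $\sigma=l+1$. Set $\theta=0$ at all other times. Then $|\theta x_1|\le\bar d$, so the same $x$ and $u$ arise from the parameter zero and the admissible disturbance $d_1=\theta x_1$.

By hypothesis $X\to0$. Let $l$ be the last integer with $|X(l)|\ge\frac12$, so that $\theta=0$ after $l+1$. For an integer $T\ge1$ put
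\[
Z(s)=X(l+1)+\int_{l+1}^{l+1+Ts}Y\,d\sigma,\qquad s\ge-1/T.
\]
Then $|Z|<\frac12$ at $s=0,\dots,n-1$, and $|Z^{(n)}|\le\nu T^n$. The Taylor polynomial of $Z$ of degree $n-1$ is determined by its values at these $n$ nodes. Hence $|Z'|\le A_n(1+\nu T^n)$ on $[-1/T,0]$, where $A_n>0$ depends only on $n$.

Take $T=\lceil8A_n\rceil$ and $c_n=T^{-n}$. If $\nu<c_n$, then $|Y|\le\frac14$ on $[l,l+1]$. On this interval $|X|$ increases while $\theta=\Theta$, and loses at most $\frac14$ after a time at which $|X|\ge1$. Thus $|X(l+1)|\ge\frac12$, a contradiction.

(b) Let $\theta\equiv\Theta\ge1$ with $\nu:=2\gamma/\Theta^{n-1}<2^{-n}$. Start from $x_0=[s,0,\dots,0]^\top$ with $0<s<\bar d/\Theta$. In the time $\sigma=\Theta t$, the variables $X_i=x_i/\Theta^{i-1}$ obey $X_1'=X_1+X_2$, $X_i'=X_{i+1}$ for $1<i<n$, and $X_n'=u/\Theta^n$.

Consider the maximal initial interval on which $|X_2|<X_1/2$ and $X_1<\bar d/\Theta$. There $X_1'\ge X_1/2$, so $X_1$ increases and $\int_0^\sigma X_1\le2X_1(\sigma)$. Apply the hypothesis to $d_1=\Theta x_1$, cut off at the current time. By causality $|u|\le2\gamma\Theta X_1$, that is, $|X_n'|\le\nu X_1$. Integrating $n-1$ times gives $|X_2|\le2^{n-1}\nu X_1$, where $2^{n-1}\nu<\frac12$. So $x_1$ grows until it reaches $\bar d/\Theta$, however small $s$ is.

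(c) Let $s_0=1/10$, $D_j=e^{-1/s_{j-1}}$, $s_j=D_j^3$ and $\bar s_j=s_j+s_j^3$. Choose smooth odd functions $g_j$ supported in $s_j\le|x_1|\le3s_j$. Require that $0\le g_j\le1$ on the positive axis, that $g_j$ be nondecreasing on $I_j=[s_j,\bar s_j]$, and that $g_j(\bar s_j)=1$. Put $\varphi=\sum_{j\ge1}\beta_jg_j$, where $0<\beta_{j+1}\le\beta_j/8$ and the $\beta_j$ decrease fast enough for $\varphi$ to be smooth.

Suppose both properties hold. For large $j$, take $x_0=[2s_j,0]^\top$, $d_1=0$, $\theta_2=D_j/\beta_j$ and $g=\theta_2\varphi$. Then $|g|\le D_j$ for $|x_1|\le s_{j-1}$, and $\gamma(2D_j)^\alpha<s_{j-1}$. Regard $g(x_1)$ as a disturbance until $|x_1|$ reaches $s_{j-1}$. The second property shows that this never happens and that $|u|\le1$.

Let $\tau=s_j/4$. At each multiple of $\tau$, choose $\theta_1=\pm1$ so that $|\dot x_1|\ge|x_1|$ at that instant, and hold this value for one period. Suppose $x_1$ stayed in $I_j$ for a full period. Then $v=\dot x_1$ would satisfy $\dot v=u+(\theta_1+g')v$ with $g'\ge0$, giving $|v|\ge s_je^{-\tau}-\tau\ge s_j/2$. The displacement would be at least $s_j^2/8$, which exceeds the length of $I_j$. So $x_1$ cannot stay in $I_j$ for a time $2\tau$.

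Since $y\to0$, there is a last time $t_1$ with $|x_1|=\bar s_j$. By symmetry let $x_1(t_1)>0$. The right derivative of $x_1$ at $t_1$ is nonpositive, so $x_2(t_1)\le-D_j+2s_j$. Hence $x_2\le-D_j/2$ on $[t_1,t_1+D_j/4]$.

By time $t_1+2\tau$, $x_1$ has dropped below $s_j$. On $[-\bar s_j,s_j]$ we have $g\le D_j/8$, and therefore $\dot x_1\le-D_j/4$. Thus $x_1$ reaches $-\bar s_j$ by time $t_1+2\tau+12D_j^2<t_1+D_j/4$. This contradicts the choice of $t_1$.
\end{IEEEproof}

\begin{remark}\label{sharp}
Letting $\Theta\to\infty$ in (a) shows that no single controller achieves (O1) and (O2) for all $\delta$. Part (b) rules out $\varepsilon=0$ in (O3), even for constant parameters. Part (c) rules out (O3) for general smooth regressors. Related obstructions to finite gain are known in other settings, for example \cite{GS,Ho}. A different obstruction for mismatched disturbances appears in \cite{KK}.
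\end{remark}

\section{Design for High-Order Time-Varying Systems}\label{design}
The examples show that a small disturbance can imitate a large parameter while the state is small. The controller therefore answers a failed test by repeating it at a larger amplitude. It runs in \emph{phases} of two kinds, called episodes and calibrations. For $n=1$, all conditions indexed by $i<n$ are void.

\textit{Step 1 (constants):} For regressors of finite type, set $\chi=0$ and take $m,a_1,C_1$ from Lemma \ref{taylor}. Otherwise set $\chi=m=C_1=1$ and $a_1=a$. Choose $L$ with $\|\phi_i(\underline x_i)\|\le L|\underline x_i|$ on $Q$ for all $i$.

Let $\mathcal V$ be the span on $Q$ of the components of $\phi_1,\dots,\phi_{n-1}$. Equivalence of norms gives $C_0$ such that
\begin{equation}\label{C0}
|f(x)|\le C_0|x|\max_Q|f|,\qquad f\in\mathcal V,\ x\in Q.
\end{equation}
Lemma \ref{norming} for $\mathcal V$ gives a set $\mathcal P$ and a radius $h_0$, which we reduce until $(\#\mathcal P+1)h_0\le1$. The same lemma for polynomials of degree at most $m$ on $[-1,1]^n$ gives points $\zeta^1,\dots,\zeta^{S-1}$ and a radius $h_1$.

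Given $|\zeta^0|\le1$, put $\zeta^S=0$. Let $y^*(\sigma)$ be the piecewise Hermite interpolant of degree at most $2n-1$ whose jet
\[
\xi^*=[y^*,y^{*\prime},\dots,y^{*(n-1)}]^\top
\]
equals $\zeta^l$ at $\sigma=l$ for $l=0,\dots,S$. Set $y^*=0$ for $\sigma\ge S$. Fix $R\ge2$ with $|\xi^*|,|y^{*(n)}|\le R-1$ for all such $\zeta^0$. Fix $C_2\ge1$ such that every polynomial $P$ of degree at most $m$ satisfies
\begin{equation}\label{C2}
[P]\le C_2\max_{|\xi|\le1}|P|,\qquad\max_{|\xi|\le R}|P|\le C_2[P].
\end{equation}
Let $A$ be the companion matrix of $(s+1)^n$, with last row $-c^\top$, and put
\[
G=1+\int_0^\infty|e^{A\sigma}|d\sigma,\quad h=\frac{h_1}{2R},\quad\kappa=\frac{160GC_2^2}{h}.
\]
Now choose $\rho\in(0,1)$, then $\eta$ and $\mu$, then $K_0$, and finally $r_0>0$, so that
\begin{gather}
R\rho\kappa^{n(m+1)}\le1,\quad\kappa^n\le\rho^{-\varepsilon},\quad\rho^{1-\varepsilon}\le e^{-\lambda},\label{rho}\\
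\eta=\min\{\rho/2,h_1/4\},\qquad\mu=\eta/(4G),\label{eta}\\
K_0=\max\{S,(RL\delta+1)/\mu\},\label{K0}\\
Rr_0K_0^n\le a_1,\quad4C_1C_2R^{m+1}r_0K_0^{n(m+1)}\le1.\label{r0}
\end{gather}
Write $r_j=r_0\rho^j$. The controller stores an integer level $j\ge0$, a failure count $N$ starting at $0$, and a calibration counter $k$ starting at $k_0=\max\{1,\delta\}$.

\textit{Step 2 (episodes):} An episode at level $j$ starting at time $t_0$ uses the amplitude and gain
\[
r=r_j,\qquad K=K_0\kappa^{\min\{j,N\}},
\]
and the variables $\sigma=K(t-t_0)$, $\xi_i=x_i/(rK^{i-1})$. Take the reference with $\zeta^0=\xi(0)$, and put $e=\xi-\xi^*$. With primes denoting derivatives in $\sigma$, the control law is
\begin{equation}\label{ep}
\begin{gathered}
\hat e=[e_1,\dots,e_{n-1},\omega]^\top,\quad\omega'=-c^\top\hat e,\quad\omega(0)=0,\\
z=(e_n-\omega)/\mu,\qquad u=rK^nH(z).
\end{gathered}
\end{equation}
The episode \emph{fails}, and stops, as soon as $|\hat e|=\eta$. If this does not occur on $[t_0,t_0+1]$, it \emph{passes} and stops at $t_0+1$.

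\textit{Step 3 (calibrations):} Define
\[
\bar\phi(s)=\max_i\max_{|x|\le s}\|\phi_i\|,\qquad V_k(s)=s+k\bar\phi(s)+k.
\]
Let $J_k\ge0$ be the least integer with
\begin{equation}\label{Jk}
\mu K_0\kappa^{J_k}\ge18RC_0V_k(1),
\end{equation}
and put $\nu_k=\min\{h_0/2,r_{J_k}\}$ and $\tau_k=h_0/(4V_k(1))$.

An \emph{attempt} visits the targets $p\in\mathcal P$ in a fixed order, and then the target $p=0$. Each visit consists of \emph{moves} $i=1,\dots,n$. Move $i$, starting at $t_0$, lasts
\[
T=\min\Big\{\frac{\nu_k}{2nV_k(s)},\,T_\Psi(s)\Big\},\qquad s=|x(t_0)|+2.
\]
Let $x_i^*$ run linearly from $x_i(t_0)$ to $p_i$ in this time, and apply
\begin{equation}\label{move}
\begin{aligned}
z_i&=2(x_i-x_i^*)/\nu_k,\\
z_{l+1}&=x_{l+1}-x_{l+1}(t_0)+B(z_l),\quad i\le l<n,\\
u&=H(z_n).
\end{aligned}
\end{equation}
Each visit except the last is followed by a \emph{rest}, in which $u=0$ for a time $\tau_k$.

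The attempt is aborted if, during move $i$, $|x_l-p_l|$ reaches $\nu_k$ for some $l<i$. It is also aborted if $|x-p|$ reaches $h_0$ during a rest. After an abort, $k$ increases by one and a new attempt begins. A calibration ends with its first completed attempt.

\textit{Step 4 (switching):} The phases follow one another by these rules.
\begin{itemize}
\item After a pass at level $j$, start an episode at level $j+1$.
\item After a failure at level $j$, the next phase is a calibration if $j\le\chi N$, and otherwise an episode at level $j-1$. Increase $N$ by one before starting it.
\item After a calibration, start an episode at level $J_k$.
\end{itemize}

\textit{Step 5 (start):} If $x_0\ne0$, put $t_*=0$. If $x_0=0$, apply $u=0$ until the first time $t_*$ at which either $|x|=r_0$, or $t_*$ is an integer and $x\not\equiv0$ on $[0,t_*]$. If there is no such time, then $x\equiv0$ and $u\equiv0$.

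Let $\bar x=\max_{[0,t_*]}|x|$. At time $t_*$, start a calibration if $\bar x>r_0$. Otherwise start an episode at the largest level $j$ with $\bar x\le r_j$.

\section{Stability Analysis}
Within a move, rest or episode, the closed loop is a Carath\'eodory equation that is locally Lipschitz in the state while the barrier variables lie in $(-1,1)$. These variables start at zero. Existence and uniqueness therefore follow from the bounds below.

\begin{lemma}\label{cal}
No attempt with $k\ge M$ is aborted, so $k\le\max\{k_0,M+1\}$. An attempt lasts at most $1$, and a calibration at most $M+1$. A calibration starting at time $0$ satisfies $|y|<\Psi$ and $|x|+|u|\le\Gamma$. One starting in $Q$ satisfies $|y|\le2a$ and $|x|+|u|\le C$.
\end{lemma}
\begin{IEEEproof}
Consider move $i$ while all $|z_l|<1$. The abort rule gives $|x_l|\le a$ for $l<i$, and $|x_i-x_i^*|<\nu_k/2$. Hence $|\underline x_i|<s$. For $i\le l<n$, (\ref{move}) gives $\dot z_l=\gamma_l(g_l-B(z_l))$, where
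\[
g_l=z_{l+1}+x_{l+1}(t_0)+\phi_l^\top\theta+d_l+\tilde g_l .
\]
Here $\gamma_i=2/\nu_k$ and $\tilde g_i=-\dot x_i^*$, while $\gamma_l=1$ and $\tilde g_l=B'(z_{l-1})\dot z_{l-1}$ for $l>i$. For $l=n$ the first two terms of $g_l$ are absent, and $bH(z_n)$ replaces $-B(z_n)$.

If $\underline x_l$ and $\tilde g_l$ are bounded, then so is $g_l$, and Lemma \ref{bar} bounds $B(z_l)$. For $l<n$ this bounds $x_{l+1}$, $\dot z_l$ and $\tilde g_{l+1}$. By induction, the $z_l$ stay away from $\pm1$, and $|x|+|u|$ is bounded in terms of $M$, $k$ and a bound for $|x(t_0)|$.

Let $k\ge M$. During move $i$ we have $|\dot x_l|\le V_k(s)$ for $l<i$, so $x_l$ changes by at most $\nu_k/(2n)$. Move $l$ ended with $|x_l-p_l|<\nu_k/2$, so no move is aborted. A rest starts with $|x-p|<h_0/2$ and changes $x$ by at most $\tau_kV_k(1)=h_0/4$, so it is not aborted either.

Each visit, with its rest, lasts at most $h_0/2$. This gives the durations. A calibration has at most $(M+1)n(\#\mathcal P+1)$ moves, and composing their bounds gives the bound on $|x|+|u|$.

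In a move starting at time $0$, we have $|y|<s<\Psi$ because $T\le T_\Psi(s)$. Any other move with $i=1$ starts from $|y|\le a$, and every such move starting from $|y|\le a$ has $|y|\le2a$. In the remaining moves and in the rests, $|y-p_1|\le h_0$, so $|y|\le a$.
\end{IEEEproof}

\begin{lemma}\label{epi}
Every episode starts with $|\xi|\le1$. Throughout it, $|e|\le2\eta$, $|\xi|\le R$, $|x|\le a_1$, and
\begin{equation}\label{size}
|x(t)|\le RrK^n,\quad|u(t)|\le CrK^n+M\sup_{[t_0,t]}|d_n|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose the episode starts with $|\xi|\le1$. While $|z|<1$, we have $|e|\le\eta+\mu\le2\eta\le1$, so $|\xi|\le R$. By (\ref{rho}),
\begin{equation}\label{rK}
rK^l\le r_0K_0^l,\qquad0\le l\le n(m+1),
\end{equation}
and (\ref{r0}) gives $|x|\le a_1$. Put $w_i=(\phi_i^\top\theta+d_i)/(rK^i)$. Then
\begin{align}
e_i'&=e_{i+1}+w_i,\qquad i<n,\label{err}\\
\mu z'&=bH(z)+w_n-y^{*(n)}+c^\top\hat e.\notag
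\end{align}
Since $|w_n|\le RLM+|d_n|/(rK^n)$, Lemma \ref{bar} keeps $z$ away from $\pm1$ and yields (\ref{size}).

It remains to check the starting condition. It holds at $t_*$ by Step 5, and after a calibration because then $|x|<\nu_k\le r_{J_k}$. At the end of a pass, $\xi^*=0$ because $K\ge S$. The gain does not decrease, so the new scaled state has norm at most $2\eta/\rho\le1$. When a failure is followed by an episode, the amplitude becomes $r/\rho$ and the gain is at least $K/\kappa$. The new norm is then at most $R\rho\kappa^{n-1}\le1$.
\end{IEEEproof}

A pass takes unit time. A calibration contains a full rest, whose length is bounded below because $k$ is bounded. Consecutive failures lower the level, so each string of them is finite. Hence switching times do not accumulate, and the solution is global. Lemmas \ref{cal} and \ref{epi} prove (O1), and $k$ is eventually constant.

We turn to convergence. For $v\in\mathbb R^q$, let $\Lambda(v)\ge0$ be the least number such that $|\phi_i^\top v|\le\Lambda(v)|\underline x_i|$ on $Q$ for all $i<n$. This is a seminorm, and $\Lambda(v)\le L\|v\|$. Call an episode starting at $t_0$ \emph{dominant} if
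\[
\mu K\ge R\Lambda(\theta(t_0)).
\]
Fix an integer $J\ge1$, depending only on $M$ and the design data, such that $\mu K_0\kappa^J\ge RLM$ and $J\ge J_k$ for all $k$ allowed by Lemma \ref{cal}. Every episode with $\min\{j,N\}\ge J$ is dominant.

Assign level $0$ to calibrations. Call a phase of level $j$ \emph{quiet} if $|d^\circ|\le r_{\max\{j,J\}}$ throughout it. Part (c) of the next lemma is the main step.

\begin{lemma}\label{test}
(a) A quiet dominant episode passes. If the next episode has gain $\kappa K$, that episode is dominant too.

(b) If $N\ge J$, the episode following a quiet calibration is dominant.

(c) Let $\chi=0$. Suppose a quiet episode with gain $K$ passes, and the next episode is quiet and has gain $\kappa K$. Then the next episode passes.
\end{lemma}
\begin{IEEEproof}
For a quiet episode, let $\ell$ be the value of $\theta$ at either of its endpoints. For $i<n$ put $F_i(\xi)=\phi_i^\top(\underline x_i)\ell/(rK^i)$. Assumption \ref{A1}, the bound $|\underline x_i|\le RrK^{i-1}$, and (\ref{K0}) give
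\begin{equation}\label{wF}
|w_i-F_i(\xi)|\le(RL\delta+1)/K\le\mu .
\end{equation}
By (\ref{ep}) and (\ref{err}), $\hat e'=A\hat e+W$ with $\hat e(0)=0$ and $|W|\le\mu+\max_{i<n}|w_i|$. Therefore the condition
\begin{equation}\label{suff}
|F_i(\xi)|\le\mu\qquad(|\xi|\le R,\ i<n)
\end{equation}
implies $|\hat e|\le3G\mu<\eta$, so that the episode passes.

(a) Dominance gives (\ref{suff}) with $\ell=\theta(t_0)$. Since $\kappa\ge2$,
\[
\mu\kappa K\ge R\Lambda(\theta(t_0))+RL\delta\ge R\Lambda(\theta(t_0+1)).
\]

(b) Let $\ell$ be the value of $\theta$ at the end of the calibration, and let $f=\phi_i^\top\ell$ with $i<n$. The completed attempt lasts at most $1$, so $\|\theta-\ell\|\le\delta$ during it. By Lemma \ref{norming}, throughout one of its rests $f$ has constant sign and $|f|\ge\frac12\max_Q|f|$. Integrating the $i$th equation of (\ref{sys}) over that rest gives
\[
\tfrac12\tau_k\max_Q|f|\le2h_0+\tau_k(2+\delta\bar\phi(1))\le9\tau_kV_k(1).
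\]
Apply (\ref{C0}) with $x_{i+1}=\dots=x_n=0$ to get $\Lambda(\ell)\le18C_0V_k(1)$. The next gain is $K_0\kappa^{J_k}$, so (\ref{Jk}) gives dominance.

(c) Let $\ell$ be the value of $\theta$ at the common endpoint of the two episodes. Fix $i<n$, and write $f=\phi_i^\top\ell$ and $\mathcal Tf=\sum f_\alpha x^\alpha$. Only multi-indices with $1\le|\alpha|\le m$ in the variables $x_1,\dots,x_i$ occur, where $|\alpha|=\sum_l\alpha_l$. In the first episode, the Taylor polynomial $P$ of $F_i$ has coefficients
\begin{equation}\label{coef}
f_\alpha\,r^{|\alpha|-1}K^{\sum_l(l-1)\alpha_l-i}.
\end{equation}
Thus $[P]\ge[\mathcal Tf]\,r^{m-1}K^{-i}$. For $|\xi|\le R$, Lemma \ref{taylor}, (\ref{rK}) and (\ref{r0}) yield
\begin{equation}\label{rem}
|F_i-P|\le C_1R^{m+1}rK^{(n-1)(m+1)}[P]\le\frac{[P]}{4C_2}.
\end{equation}
The same bound holds for the corresponding functions $F_i^+$ and $P^+$ of the second episode. Replacing $(r,K)$ by $(\rho r,\kappa K)$ multiplies (\ref{coef}) by at most $(\rho\kappa^{i-1})^{|\alpha|-1}/\kappa\le1/\kappa$. Hence
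\begin{equation}\label{contr}
[P^+]\le[P]/\kappa .
\end{equation}

By Lemma \ref{norming} and (\ref{C2}), there is $l\in\{1,\dots,S-1\}$ such that $|P|\ge[P]/(2C_2)$ on the cube $|\xi-\zeta^l|\le h_1$. By (\ref{rem}), $F_i$ has constant sign there and $|F_i|\ge[P]/(4C_2)$.

The first episode passed, so it includes the interval $\sigma\in[l,l+h]$. On this interval $|\xi-\zeta^l|\le Rh+2\eta\le h_1$. Integrate (\ref{err}) over it, using $|e_i|\le\eta$, $|e_{i+1}|\le2\eta$ and (\ref{wF}):
\[
\frac{h[P]}{4C_2}\le2\eta+h(2\eta+\mu)\le5\eta .
\]
Now (\ref{C2}), (\ref{rem}) and (\ref{contr}) give, for $|\xi|\le R$,
\[
|F_i^+|\le2C_2[P^+]\le\frac{40C_2^2\eta}{h\kappa}=\mu .
\]
This is (\ref{suff}) for the second episode.
\end{IEEEproof}

\begin{lemma}\label{run}
A run of consecutive quiet phases contains at most $2J+1$ failures. Suppose the run starts at time $t'$ and level $j'$. Then, during the run and during the phase immediately after it, the current level $j(t)$ satisfies
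\begin{equation}\label{lev}
r_{j(t)}\le C\rho^{t-t'}r_{j'}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
At most $J$ failures occur while $N<J$. Consider the part of the run with $N\ge J$. There, episodes with $j\ge J$ are dominant and pass, and a pass with $j<J$ multiplies the gain by $\kappa$. By Lemma \ref{test}(a) and (b), no failure in this part comes after a calibration in this part.

If $\chi=1$, a failure in this part has $j<J\le N$. It starts a calibration and is therefore the last failure. If $\chi=0$, Lemma \ref{test}(c) shows that no failure comes after a pass either. The failures in this part are then consecutive, at decreasing levels below $J$, and there are at most $J$ of them. This proves the count.

A quiet failure has $\min\{j,N\}<J$. If it starts a calibration, then $j\le N$ and hence $j<J$. So each failure in the run lowers the level by at most $J$. There are at most $2J+2$ calibrations in the run, and every phase lasts at most $M+1$. All remaining time is spent in passes, each of which raises the level by one in unit time. Thus $j(t)\ge j'+(t-t')-C$, which is (\ref{lev}).
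\end{IEEEproof}

For $t\ge t_*$ define
\[
E(t)=\max\Big\{\rho^{t-t_*}\min\{\bar x,r_0\},\ \sup_{s\le t}\rho^{t-s}|d^\circ(s)|\Big\}.
\]
The function $\rho^{-t}E(t)$ is nondecreasing. We claim that, if $\chi=0$ or $d^\circ=0$,
\begin{equation}\label{rE}
r_{j(t)}\le CE(t).
\end{equation}
Let $t'$ be the end of the last non-quiet phase before the current one, or $t'=t_*$ if there is none. Let $j'$ be the level of the phase starting at $t'$. If there is no such earlier phase, Step 5 gives $r_{j'}\le E(t')/\rho$. Otherwise $\chi=0$, so the level $j$ of the non-quiet phase satisfies $j'\ge j-1$, and
\[
E(t')\ge\rho^{M+1}r_{\max\{j,J\}}\ge\rho^{M+J+2}r_{j'}.
\]
In both cases $r_{j'}\le CE(t')$. Inequality (\ref{lev}), which also holds for an empty run, now gives (\ref{rE}).

A calibration starting at time $0$ requires $|x_0|>r_0$ and ends by time $M+1$. During it, (O2) and (O3) follow from Lemma \ref{cal} by enlarging $\Gamma$. In any later calibration, $|x|+|u|\le C$ and $r_{j(t)}=r_0$, so $|x|+|u|\le Cr_{j(t)}$.

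Suppose $d=0$. If $x_0=0$, then $x\equiv0$ and $u\equiv0$. Otherwise all phases are quiet, so $N\le2J+1$ and $K\le C$. By (\ref{size}) and (\ref{rE}), outside an initial calibration we have
\[
|x|+|u|\le Cr_{j(t)}\le C\rho^t|x_0|.
\]
Since $\rho\le e^{-\lambda}$, this proves (O2).

More generally, suppose $d^\circ$ vanishes after some time. Lemma \ref{run} applies to all later phases, so $N$ and $K$ become constant and $x(t)=O(e^{-\lambda t})$, whatever the bounded signal $d_n$ is.

Finally let $\chi=0$. By (\ref{rho}), $rK^n\le r_0K_0^n\rho^{(1-\varepsilon)j}=Cr^{1-\varepsilon}$. For $t\ge t_*$ outside an initial calibration, (\ref{size}) and (\ref{rE}) give
\begin{equation}\label{fin}
\begin{aligned}
|x(t)|&\le CE(t)^{1-\varepsilon},\\
|u(t)|&\le CE(t)^{1-\varepsilon}+M\sup_{[t-1,t]}|d_n|,
\end{aligned}
\end{equation}
where $d$ is taken to be zero at negative times. For $x_0\ne0$ this proves (O3), because $\rho^{1-\varepsilon}\le e^{-\lambda}$ and $|d_n|\le M^\varepsilon|d_n|^{1-\varepsilon}$.

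If $x_0=0$ and $0<t\le t_*$, then $x$ vanishes up to the last integer before $t$. Gronwall's inequality gives $|x(t)|\le C\sup_{[t-1,t]}|d|$, and likewise $\bar x\le C\sup_{[t_*-1,t_*]}|d|$. Together with (\ref{fin}), these bounds prove (O3) in this case too.

We have established the main result.

\begin{theorem}\label{main}
Let (\ref{sys}) satisfy Assumptions \ref{A1} and \ref{A2}. Let $\Psi$ be a funnel boundary, $\lambda>0$ and $\varepsilon\in(0,1)$, and apply the controller of Section \ref{design}. For every $x_0$ and every bounded measurable $d$, there is a unique solution on $[0,\infty)$, with finitely many switchings in bounded time, and the following hold.

(i) We have $|y(t)|<\Psi(t)$ and $|x(t)|+|u(t)|\le\Gamma$ for all $t$. The counter $k$ is eventually constant.

(ii) If $d=0$, then $|x(t)|+|u(t)|\le\Gamma e^{-\lambda t}|x_0|$. If $d^\circ$ merely vanishes after some time, then $x(t)=O(e^{-\lambda t})$, and $N$ and $K$ are eventually constant.

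(iii) If the regressors are of finite type, in particular if $\phi_1,\dots,\phi_{n-1}$ are analytic at the origin, then the ISS estimate (\ref{iss}) holds, and
\[
\limsup_{t\to\infty}|x(t)|\le C\Big(\limsup_{t\to\infty}|d^\circ(t)|\Big)^{1-\varepsilon}.
\]
Thus $x\to0$ whenever $d^\circ\to0$, even if $d_n$ persists. $\hfill\blacksquare$
\end{theorem}

\begin{remark}
For $d=0$, parts (i) and (ii) give the funnel constraint, regulation, bounded input and convergent adaptive gains of \cite[Theorem 2]{YS}. They also give the assigned rate and unknown direction of \cite{YWZS}. No radius is needed for the range of $\theta$. The principal advance is that the same controller provides the guarantees for $d\ne0$.
\end{remark}

\begin{remark}
The designs of \cite{LL,DADS26} need no number like $\delta$, and they cover uncertainties not treated here. Theorem \ref{neg}(a) identifies the cost of that generality for $n\ge2$ and time-varying parameters. A design that always regulates exactly cannot have (O1). A design with uniform state and input bounds cannot always regulate exactly.
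\end{remark}

\begin{remark}
The input here is piecewise continuous, whereas the feedback of \cite{YS} is smooth. Our estimates concern $x$ and $u$, with the controller started as in Steps 1 and 5. The level $j$ tends to infinity during regulation, and under disturbances $N$, $K$ and $B(z)$ need not stay bounded. The feedback divides by a shrinking amplitude, as exponential scaling does in \cite{YWZS}. We claim no robustness to measurement noise.
\end{remark}

\section{Example}
We give an analytical illustration and report no numerical experiment. Add disturbances to the plant simulated in \cite{YS}:
\[
\dot x_1=\theta(t)x_1+x_2+d_1,\qquad\dot x_2=b(t)u+d_2 .
\]
The parameter signals used there satisfy $-1\le\theta\le5$ and $b\ge0.9$. The regressor is linear, so $\chi=0$ and we may take $m=1$.

The controller designed with $\delta=7$ covers all measurable signals in these ranges. It remains valid if the sign of $b$ is reversed, and if $\Theta\sin(t/\Theta)$ is added to $\theta$ for any unknown $\Theta>0$. For $d_1=1/(1+t)$ and any bounded $d_2$, the output stays in its funnel, the input is bounded, and (\ref{fin}) gives $|x(t)|=O(t^{-(1-\varepsilon)})$.

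\section{Conclusion}
A known bound on the change of the parameters in unit time suffices to combine a global output funnel, exponential regulation in the absence of disturbances, and bounded state and input under all bounded disturbances. For regressors of finite type it also yields ISS with any local gain exponent below one. For deterministic controllers, the bound cannot be omitted when $n\ge2$, the exponent cannot be one, and smoothness alone does not suffice for that estimate.

We leave open whether all smooth regressors admit ISS with a gain that is not a power, and what can be retained under measurement noise. The constants in the design have not been optimized.

\end{document}
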